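# ONE SUMMAND AT A TIME: A SHORT PROOF OF THE MONITORING CERTIFICATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A randomized monitor that detects few harmful actions bounds how many can have occurred. Anonymous (2026) gives a sharp bound of this kind, valid even when harm concentrates in weakly monitored traffic. Its proof rests on three classical results: Hoeffding's extremal theorem for Bernoulli sums, the Anderson–Samuels comparison of binomial and Poisson tails, and Teicher's monotonicity of Poisson probabilities. We prove the full certificate without them. A short induction shows that the mass function of the detection count rises up to its mean. It follows that replacing one Bernoulli summand by a Poisson variable of the same mean can only increase the lower tail. Repeating the replacement gives the Poisson bound, and a special case of that bound does the work of Teicher's theorem.

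## 1 INTRODUCTION

Monitoring-based safety claims turn a count of detections into a bound on a count of harmful actions. The main result of Anonymous (2026), stated there as Lemma 1 and Theorem 1, does this with no stochastic model of the monitored system. With zero detections the bound comes from a product formula and a sorting argument. With $d\ge1$ detections it needs the inequality

$$\mathbb P(D\le d)\le \mathbb P\{\mathrm{Poisson}(\lambda)\le d\}\qquad(\lambda\ge d+1)\tag{1}$$

for a sum $D$ of independent Bernoulli variables with total mean $\lambda$. It also needs the Poisson confidence limit to lie in the range $\lambda\ge d+1$. These two facts contain the difficulty, and the source imports both.

**Purpose.** We give a proof of the certificate that imports neither fact and is still short. The established route to (1) finds the worst sum with a given number of terms and then lets that number grow. The certificate does not need to know this worst sum, and we avoid finding it.

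**Contributions.** (i) *A direct tail comparison* (Lemmas 2 and 3). We prove (1) in two paragraphs, with no optimization over success probabilities, no intermediate binomial law and no limit. (ii) *The range condition as a special case* (Corollary 1). It is the same comparison applied to a shifted Poisson variable. (iii) *The full certificate* (Lemma 1 and Theorem 1). We prove every part of both statements, including sharpness. The inequalities are known; the contribution is the proof.

## 2 Setup

We use the model of the source. There are $N$ units in $H$ strata with traffic shares $w_h>0$, and $h(i)$ is the stratum of unit $i$. The indicator $Y_i$ records whether the unit is harmful. The indicators $I_i\sim\mathrm{Bern}(\pi_{h(i)})$ and $F_i\sim\mathrm{Bern}(r_{h(i)})$ record whether it is sampled and whether the monitor would recognize it. The detection count is $D=\sum_iY_iI_iF_i$.

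**Assumption 1** (Invisible randomization)**.** The vector $Y$ and the $2N$ variables $I_i,F_i$ are mutually independent.

Stratum $h$ has coverage $c_h=\pi_hr_h$ and hazard $\kappa_h=-\log(1-c_h)\in[c_h,\infty]$, with the convention $0\cdot\infty=0$. It contains $A_h$ of the $A=\sum_iY_i$ harmful units. When $A\ge1$, the allocation $q_h=A_h/A$ is a point of the simplex $\Delta_H$.

Write $G_d(\lambda)=\mathbb P\{\mathrm{Poisson}(\lambda)\le d\}$. Since $G_d'(\lambda)=-e^{-\lambda}\lambda^d/d!$, this function decreases strictly from 1 to 0. For $\alpha\in(0,1)$, the Poisson limit $\lambda_\alpha(d)$ of Garwood (1936) is the solution of $G_d(\lambda)=\alpha$. It increases strictly with $d$, because $G_d<G_{d+1}$ on $(0,\infty)$.

## 3 The certificate

We restate the two results under their original numbers. All proofs are in Section A.

**Lemma 1** (Design-based certification; Anonymous, 2026)**.** *Grant Assumption 1, and suppose that $q\in\mathcal Q\subseteq\Delta_H$ almost surely on $\{A\ge1\}$. Suppose that $\kappa^*=\inf_{\mathcal Q}\sum_hq_h\kappa_h$ and $\rho^*=\inf_{\mathcal Q}\sum_hq_hc_h$ are positive, and put*

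$$U_\alpha(0)=\frac{\log(1/\alpha)}{\kappa^*},\qquad U_\alpha(d)=\frac{\lambda_\alpha(d)}{\rho^*}\quad(d\ge1).$$

*(a)* $\mathbb P(D=0\mid Y)=\exp(-\sum_hA_h\kappa_h)\le e^{-A\kappa^*}$.

*(b)* $\mathbb P(A>U_\alpha(0),\,D=0)\le\alpha$.

*(c) If $\alpha\le3e^{-2}$, then $\mathbb P(A>U_\alpha(D))\le\alpha$. For each $d\ge1$, replacing $\lambda_\alpha(d)$ by any $\lambda'<\lambda_\alpha(d)$ makes this false in some single-stratum instance.*

The source assumes $\alpha\le e^{-1}\approx0.368$ in (c). The range $\alpha\le 3e^{-2}\approx0.406$ includes this and takes no extra work.

**Definition 1.** For $\Gamma\ge1$, let $\mathcal Q_\Gamma=\{q\in\Delta_H:q_h\le\Gamma w_h\text{ for all }h\}$, and write $\kappa^*(\Gamma)$ and $U_\alpha(d;\Gamma)$ for the quantities above when $\mathcal Q=\mathcal Q_\Gamma$. Let $\mathrm{LCVaR}_\beta(\kappa)=\beta^{-1}\int_0^\beta F_\kappa^{-1}(u)\,du$, where $F_\kappa^{-1}$ is the quantile function of $\kappa_h$ under the weights $w_h$.

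**Theorem 1** (The strategic certificate; Anonymous, 2026)**.**

*(a) We have $\kappa^*(\Gamma)=\mathrm{LCVaR}_{1/\Gamma}(\kappa)$, and hence $U_\alpha(0;\Gamma)=\log(1/\alpha)/\mathrm{LCVaR}_{1/\Gamma}(\kappa)$.*

*(b) The function $\kappa^*(\Gamma)$ starts at $\kappa^*(1)=\sum_hw_h\kappa_h$ and is nonincreasing. It equals $\min_h\kappa_h$ when the least-covered strata have total share at least $1/\Gamma$. If the strata with $c_h=0$ have total share $s_0>0$, then $U_\alpha(0;\Gamma)=\infty$ for $\Gamma\ge1/s_0$.*

*(c) Let $\Gamma>\Gamma_0$ and $U=U_\alpha(0;\Gamma_0)\in(0,\infty)$. Up to rounding, some allocation in $\mathcal Q_\Gamma$ of $A=U$ harmful units has $\mathbb P(D=0\mid Y)=\alpha^{\kappa^*(\Gamma)/\kappa^*(\Gamma_0)}$.*

As in the source, part (c) treats the counts $A_h$ as real numbers and presumes that the strata can hold them, for which $N\ge\Gamma U$ suffices.

## 4 The tail comparison: one summand at a time

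Call $S$ an *extended Bernoulli sum* if

$$S=Z+B_1+\dots+B_n,$$

where $n\ge0$, the terms are independent, $Z\sim\mathrm{Poisson}(\theta)$ with $\theta\ge0$, and $B_i\sim\mathrm{Bern}(p_i)$ with $p_i\in[0,1]$. The class is closed under deleting a Bernoulli term. It is also closed under adding an independent Poisson variable, which merges with $Z$.

**Lemma 2** (The mass function rises up to the mean)**.** *If $S$ is an extended Bernoulli sum and $k\le\mathbb ES$ is an integer, then $\mathbb P(S=k-1)\le\mathbb P(S=k)$.*

Deleting a Bernoulli term lowers the mean by at most one. This is what allows an induction from $k-1$ to $k$.

**Lemma 3** (Poisson replacement)**.** *If $S$ is an extended Bernoulli sum, $d\ge0$ is an integer and $\mathbb ES\ge d+1$, then $\mathbb P(S\le d)\le G_d(\mathbb ES)$.*

Adding $x$ to a count pushes the values $d,d-1,\dots,d-x+1$ out of its lower tail. By Lemma 2 the first of these carries the most mass. Among nonnegative integer summands with a given mean, a Bernoulli variable therefore removes the most.

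**Corollary 1** (The range condition)**.** *For every integer $d\ge1$, $G_d(d+1)\ge3e^{-2}$.*

Lemma 3 contains (1), and Corollary 1 says that $\lambda_\alpha(d)\ge d+1$ at every level allowed in Lemma 1(c).

## 5 Related work

Hoeffding (1956) showed that, for $d\le\lambda-1$, the binomial law maximizes $\mathbb P(D\le d)$ among sums of $n$ independent Bernoulli variables with mean $\lambda$. His argument first reduces to shifted binomial laws and then determines which of them is extremal. Anderson & Samuels (1967) used the theorem to compare binomial and Poisson tails. The monotonicity of $G_d(d+1)$, which the source states without proof, is due to Teicher (1955).

The shortest earlier route we know derives both of the latter facts from Hoeffding's theorem, by inserting deterministic summands and passing to a limit. Wiklund (2023) writes out this argument of Anderson and Samuels, and our Corollary 1 borrows its use of deterministic summands. Bansal et al. (2020, Section 6) also reach the Poisson tail through the binomial one. Gleser (1975) refines Hoeffding's bound by majorization in the smaller range $d\le\lambda-2$. The confidence bounds of Mattner & Tasto (2014) for unequal success probabilities likewise rest on Hoeffding's results. Tang & Tang (2019) survey the area.

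Our ingredients have their own history. Lemma 2 is one half of the mode rule of Darroch (1964), who derived it with an argument from Hoeffding's proof. Samuels (1965) reproved the rule, and Gnedin (2024), whose terminology we use, treats sums with a Poisson term. We prove the half we need from the size-bias identity familiar from the Stein–Chen method (Chen, 1975). Replacing summands one at a time is the method of Lindeberg (1922), and inequality (3) below is the usual reason that a Bernoulli variable is smallest in convex order among counts with its mean. Fokkink et al. (2020) also use unimodality to control the effect of an added summand on a tail. We know of no earlier proof of (1) that combines these steps, though an argument this short may be folklore.

## 6 Discussion

The exact Poisson constant follows from one property of the detection count: its mass function rises up to its mean. The proof also explains the threshold $d+1$. It guarantees that, when any one summand is set aside, the rest still has mean at least $d$. The validity argument uses no compactness, log-concavity or binomial estimate. A limit appears only in the example that shows sharpness.

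**Limitations.** The simplification is in the validity of Lemma 1(c), where all three imported theorems were used. The product formula, the greedy allocation and the sharpness example were already elementary, and there we follow the source's ideas and supply the details. We do not recover Hoeffding's finer bound for a fixed number of summands, which the certificate does not use. The source's separate results on partial visibility and monitoring design are not treated here.

## A PROOFS

**Proof of Lemma 2.** We use induction on $k$, for all extended Bernoulli sums at once. For $k\le0$ the left side is zero. Let $1\le k\le\mathbb ES$ and put $S_i=S-B_i$. Since $\mathbb ES_i\ge k-1$, the induction hypothesis gives

$$\mathbb P(S=k-1)=p_i\,\mathbb P(S_i=k-2)+(1-p_i)\,\mathbb P(S_i=k-1)\le\mathbb P(S_i=k-1).$$

Now expand $\mathbb E[S\,\mathbf 1\{S=k\}]$ over the summands of $S$, using $j\,\mathbb P(Z=j)=\theta\,\mathbb P(Z=j-1)$ for the Poisson term:

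$$k\,\mathbb P(S=k)=\theta\,\mathbb P(S=k-1)+\sum_ip_i\,\mathbb P(S_i=k-1)\ \ge\ \mathbb ES\cdot\mathbb P(S=k-1).\tag{2}$$

The claim follows because $\mathbb ES\ge k$. □

**Proof of Lemma 3.** If $n=0$, there is equality. Otherwise write $S=W+B_n$. Then $\mathbb EW\ge d$, so Lemma 2 gives $\mathbb P(W=j)\le\mathbb P(W=d)$ for all $j\le d$. Hence, for every integer $x\ge0$,

$$\mathbb P(W+x\le d)=\mathbb P(W\le d)-\mathbb P(d-x<W\le d)\ \ge\ \mathbb P(W\le d)-x\,\mathbb P(W=d),\tag{3}$$

with equality at $x=0$ and $x=1$. Let $Z'\sim\mathrm{Poisson}(p_n)$ be independent of $W$. Averaging (3) over $x=B_n$, and then over $x=Z'$, gives

$$\mathbb P(S\le d)=\mathbb P(W\le d)-p_n\,\mathbb P(W=d)\le\mathbb P(W+Z'\le d).$$

The extended Bernoulli sum $W+Z'$ has the same mean as $S$ and one Bernoulli term fewer. After $n$ such replacements the sum is Poisson. □

**Proof of Corollary 1.** Apply Lemma 3 to $S=Z+(d-1)$, with $\theta=2$ and $d-1$ Bernoulli terms of mean one. Its mean is $d+1$, and $\mathbb P(S\le d)=\mathbb P(Z\le1)=3e^{-2}$. □

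**Proof of Lemma 1.** We bound each error probability given $Y$; averaging over $Y$ then gives the statement. If $A=0$, then (a) is trivial and no bound is exceeded, so let $A\ge1$ and $q\in\mathcal Q$. By Assumption 1, $D$ is conditionally a sum of $A$ independent Bernoulli variables, with $A_h$ terms of mean $c_h$ from stratum $h$.

(a) We have $\mathbb P(D=0\mid Y)=\prod_h(1-c_h)^{A_h}=\exp(-A\sum_hq_h\kappa_h)\le e^{-A\kappa^*}$.

(b) If $A>U_\alpha(0)$, the last quantity is at most $\alpha$.

(c) *Step 1: validity.* Let $d$ be the largest integer in $\{0,\dots,A\}$ with $U_\alpha(d)<A$. If there is none, the bound cannot fail. Otherwise failure implies $D\le d$. The case $d=0$ is covered by the proof of (b). If $d\ge1$, then $\lambda:=\mathbb E[D\mid Y]\ge A\rho^*>\lambda_\alpha(d)$. Corollary 1 gives $G_d(d+1)\ge\alpha$, that is, $\lambda_\alpha(d)\ge d+1$. Lemma 3 therefore applies, and

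$$\mathbb P(D\le d\mid Y)\le G_d(\lambda)<G_d(\lambda_\alpha(d))=\alpha.$$

*Step 2: sharpness.* Choose $\lambda$ with $\max\{\lambda',\lambda_\alpha(d-1)\}<\lambda<\lambda_\alpha(d)$. Take one stratum with $A=n>\lambda$ harmful units and coverage $\lambda/n$, so that $A=\lambda/\rho^*$. Then $A>\lambda'/\rho^*$. Also $A>\lambda_\alpha(j)/\rho^*\ge U_\alpha(j)$ for every $j<d$, where the case $j=0$ uses $\lambda_\alpha(0)=\log(1/\alpha)$ and $\kappa^*\ge\rho^*$. The modified bound thus fails whenever $D\le d$. As $n\to\infty$, this event has probability

$$\sum_{j=0}^d\binom nj\Big(\frac\lambda n\Big)^j\Big(1-\frac\lambda n\Big)^{n-j}\longrightarrow G_d(\lambda)>\alpha.\qquad\square$$

**Proof of Theorem 1.** Number the strata so that $\kappa_1\le\dots\le\kappa_H$, and put $t_h=w_1+\dots+w_h$ and $t_0=0$. Define $q^*$ by its partial sums,

$$q_1^*+\dots+q_h^*=\min\{1,\Gamma t_h\}.$$

Equivalently, $q_h^*$ is $\Gamma$ times the length of $(t_{h-1},t_h]\cap(0,1/\Gamma]$. In particular $q^*\in\mathcal Q_\Gamma$.

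(a) Every $q\in\mathcal Q_\Gamma$ has partial sums at most $\min\{1,\Gamma t_h\}$, so its tail sums are at least those of $q^*$. Hence $q^*$ minimizes

$$\sum_hq_h\kappa_h=\int_0^\infty\sum_{h:\,\kappa_h>u}q_h\,du$$

over $\mathcal Q_\Gamma$. Since $F_\kappa^{-1}=\kappa_h$ on $(t_{h-1},t_h]$, the minimum is $\Gamma\int_0^{1/\Gamma}F_\kappa^{-1}(u)\,du=\mathrm{LCVaR}_{1/\Gamma}(\kappa)$.

(b) At $\Gamma=1$ we have $q^*=w$, and the set $\mathcal Q_\Gamma$ grows with $\Gamma$. If the strata with $\kappa_h=\kappa_1$ have total share at least $1/\Gamma$, they carry all of $q^*$, so $\kappa^*(\Gamma)=\kappa_1$. When $s_0>0$ and $\Gamma\ge1/s_0$, this value is zero and the bound is infinite.

(c) Substitute $A_h=Uq_h^*$ in the product formula proved above:

$$\mathbb P(D=0\mid Y)=e^{-U\kappa^*(\Gamma)}=\alpha^{\kappa^*(\Gamma)/\kappa^*(\Gamma_0)}.$$

Rounding all counts down, or all up, gives integer configurations whose zero-detection probabilities bracket this value. As the source notes in its Section H.2, a rounded allocation need not itself lie in $\mathcal Q_\Gamma$. □
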